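\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,framed}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Q}{\mathcal Q}
\newcommand{\G}{\mathcal G}
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title{A Time-Change Approach to Simulated Annealing ABC:\\
Convergence under Every Cooling Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulated Annealing ABC moves an ensemble of particles towards a posterior
distribution by simulating from a model while a temperature is lowered. Fast
cooling leaves a bias that has been regarded as impossible to correct. We show
that this bias can be removed by changing the time at which the particles are
observed. Each particle carries a computable clock, whose speed is the volume
of its acceptance region. On this clock its parameter asymptotically performs a
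jump process that is reversible for the exact posterior, whatever the
temperature does. Under a mixing condition on the jumps, $N$ particles read on
their own clocks converge in total variation to $N$ independent posterior
draws. This holds for every finite $N$ and every temperature control that tends
to zero, including adaptive, non-monotone and identically zero ones. A change
in the rule for selecting particles synchronizes the clocks and extends the
result to jump distributions built from the ensemble. For smooth models with
$n$ outputs, accuracy $\eta$ is reached with $O(\eta^{-n/2})$ simulations. For
the minimal entropy production schedule, run in the usual way, we prove that
weighting each final particle by its energy removes the bias at a bounded loss
of effective sample size. Finally, we prove convergence at zero temperature
with local jumps on unbounded parameter spaces.
\end{abstract}

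\section{Introduction}

Bayesian inference for a parameter $\theta$, given data $y\in\mathbb R^n$,
rests on the {\em posterior distribution}
\begin{equation}\label{posterior}
\pi(d\theta)\propto f(y|\theta)f(\theta)\,d\theta\,,
\end{equation}
with {\em prior} $f(\theta)$ and {\em likelihood} $f(y|\theta)$. For many
stochastic models the likelihood can be simulated but not evaluated.
{\em Approximate Bayes Computations} (ABC) then retain those parameters whose
simulated outputs fall close to the data.

Tavar\'e et al.\ \cite{tavare} did this by rejection, and Marjoram et al.\
\cite{marjoram} with a Markov chain at a fixed tolerance. Beaumont et al.\
\cite{beaumont} and Del Moral et al.\ \cite{delmoral} lower the tolerance in
stages, using importance sampling and re-sampling. Prangle \cite{prangle} also
adapts the distance between the stages. Vihola and Franks \cite{vihola} adapt
the tolerance of a single chain with diminishing steps, and their convergence
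result keeps it bounded away from zero.

Albert, K\"unsch and Scheidegger \cite{aks} dispensed with re-sampling. Their
{\em Simulated Annealing ABC} (SABC) treats the distance to the data as an
energy $u$ and applies Metropolis updates at a decreasing temperature
$\epsilon$. The convergence theorem in \cite{aks} concerns deterministic
schedules on essentially compact parameter spaces. If the energy is transformed
to be uniform under the prior, these schedules decay no faster than $1/t$.
The schedule recommended for practice is adaptive and decays like $t^{-4/3}$.
It is obtained by minimizing entropy production under the
{\em endoreversibility assumption} that the ensemble is always in a Gibbs
state. The authors warn that a violation of this assumption can cause a bias
that cannot be corrected. The same assumption underlies the later versions
\cite{albert15,albert25}. To our knowledge, none of the adaptive versions has
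been proved to converge to the posterior.

In this paper we show that neither slow cooling nor endoreversibility is
needed. To leading order, the temperature and the energy affect a particle's
parameter only through the {\em speed} at which it moves. This speed is known.
For the transformed energy it is $u+\epsilon$, and we call
\[
\tau(t)=\int_0^t\big(u(s)+\epsilon(s)\big)\,ds
\]
the {\em intrinsic time} of the particle. Our main result,
Theorem~\ref{ThmMain}, states that particles observed at a common intrinsic
time converge to independent draws from (\ref{posterior}), for every
temperature control that tends to zero. The ensemble is finite, the feedback
through the temperature is arbitrary, and no weights are used. The result
follows from a non-asymptotic bound, Theorem~\ref{ThmGeneral}, which also
allows arbitrary adaptation of the distance.

We then turn to the adaptive schedule of \cite{aks}. It satisfies the
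hypothesis of the main result (Theorem~\ref{ThmAdaptive}). If it is stopped in
the usual way, its output is biased, but the weights $u+\epsilon$ remove the
bias (Theorem~\ref{ThmWeights}). Theorem~\ref{ThmGreedy} treats zero
temperature on unbounded spaces. There the entire remaining path of a particle
becomes indistinguishable from that of a sampler which knows the likelihood.

The tools have a long history. Random time changes are treated in
\cite[Ch.~6]{ethier}, and Douc and Robert \cite{douc} interpret the holding
times of a Metropolis chain as importance weights. The closest earlier work is
that of Bertazzi and Vasdekis \cite{bertazzi}, who change the invariant law of
a homogeneous Markov process by a fixed speed function. In our setting the
process has no invariant law, and the speed depends on the past of all
particles and tends to zero. The perturbation argument behind
Theorem~\ref{ThmGeneral} is of the type used in \cite{mitrophanov}. Albert
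\cite{albert15} observed that, with proposals from a flat prior, zero
temperature is consistent with Gibbs states of mean energy $1/t$.

The basic idea is explained in Subsect.~\ref{SectBasic}, and the general bound
is proved in Subsect.~\ref{SectGeneral}. Subsects.~\ref{SectMetropolis} to
\ref{SectUnbounded} treat the Metropolis rule, the adaptive schedule and
unbounded spaces. Sect.~\ref{SectToys} works out two examples, and
Sect.~\ref{SectConclusions} concludes.

\section{Annealing in intrinsic time}

\subsection{Basic idea}\label{SectBasic}

Let $u(x)\ge0$ be the energy of an output $x$. The two choices in \cite{aks}
are
\begin{equation}\label{energy}
\rho(x)=\frac1\alpha\sum_{j=1}^n|x_j-y_j|^\alpha
\qquad\text{and}\qquad G(\rho(x))\,,
\end{equation}
where $G$ is the distribution function of $\rho$ under the prior. We call the
second one the {\em rectified} energy. Throughout, $L(\theta)$ is a fixed
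positive multiple of $f(y|\theta)$.

To update a particle $(\theta,u)$, we draw $\theta'$ from a kernel
$k(\theta,d\theta')$ that is reversible with respect to the prior. The kernel
may have mass less than one, and with the remaining probability nothing
happens. The standard example is a symmetric step that is retained with
probability $\min(1,f(\theta')/f(\theta))$. We then simulate an output at
$\theta'$, with energy $u'$, and accept $(\theta',u')$ if
\begin{equation}\label{accept}
u'\le R:=u+\epsilon\xi\,,
\end{equation}
where $\xi$ is an independent standard exponential variable. For a uniform
prior this is exactly the transition of \cite{aks}. For other priors it splits
their single Metropolis test into two, as in delayed acceptance
\cite{christen}.

For the rectified energy and small $r$, a simulation at $\theta'$ has energy
below $r$ with probability about $L(\theta')r$. The parameter therefore jumps
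at a rate of about
\[
(u+\epsilon)\cdot k(\theta,d\theta')L(\theta')\,.
\]
The second factor defines a jump process that is reversible for $\pi$. The
first factor is only a speed, but it is correlated with $\theta$. A particle
that has waited long at an unfavourable place still has an old and high energy,
and is hurried away. Measuring time by $\tau$ cancels the first factor.

\subsection{A general scheme with convergence proof}\label{SectGeneral}

Consider $N$ particles with parameters $\vartheta=(\theta_1,\dots,\theta_N)$,
evolving in continuous time. Particle $i$ is updated at rate $\lambda_i(t)$.
An update draws $\theta'$ from a kernel $k_i(\vartheta,\cdot)$, simulates $x'$
from $f(\cdot|\theta')$, and accepts with probability $A_i(t,x')$. For fixed
values of the other parameters, $k_i$ has mass at most one and is reversible
with respect to the prior. Each particle also has a clock speed $V_i(t)>0$.
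The {\em controls} $A_i$ and $V_i$ are arbitrary predictable processes. They
may depend on the whole past of all particles, but not on the current proposal
$\theta'$. We consider two ways of selecting particles.
\begin{itemize}
\item {\em Uniform scan:} $\lambda_i=1$, and
$k_i(\vartheta,\cdot)=k(\theta_i,\cdot)$ does not involve the other particles.
\item {\em Synchronous scan:} $\lambda_i=1/V_i$, and $k_i$ may depend on the
other particles.
\end{itemize}
The intrinsic time of particle $i$ is $\tau_i(t)=\int_0^t\lambda_iV_i\,ds$,
with inverse $t_i(\tau)$. In the synchronous scan $\tau_i(t)=t$. A hat denotes
evaluation in intrinsic time, so that
$\hat\theta_i(\tau)=\theta_i(t_i(\tau))$ and
$\hat\vartheta=(\hat\theta_1,\dots,\hat\theta_N)$. Put
\[
L_i(t,\theta')=\frac1{V_i(t)}\int A_i(t,x)f(x|\theta')\,dx\,,\qquad
\Delta_i(t)=\int k_i(\vartheta,d\theta')\,|L_i(t,\theta')-L(\theta')|\,.
\]
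Then $\theta_i$ jumps with intensity
$\lambda_iV_i\,k_i(\vartheta,d\theta')L_i(t,\theta')$.

The {\em ideal process} has the generator $\Q=\sum_i\Q_i$, where
\[
\Q_ig(\vartheta)=\int k_i(\vartheta,d\theta')L(\theta')
\big(g(\vartheta^{i\to\theta'})-g(\vartheta)\big)
\]
and $\vartheta^{i\to\theta'}$ is $\vartheta$ with $\theta_i$ replaced by
$\theta'$. Since $f(\theta_i)L(\theta_i)\,d\theta_i\,
k_i(\vartheta,d\theta')L(\theta')$ is symmetric in $\theta_i$ and $\theta'$,
the semigroup $P_s=e^{s\Q}$ is reversible for $\pi^{\otimes N}$. We write
$\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$ and
\[
\delta(s)=\sup_{\vartheta,i,\theta'}
\|P_s(\vartheta,\cdot)-P_s(\vartheta^{i\to\theta'},\cdot)\|\,.
\]

\begin{theorem}\label{ThmGeneral}
Suppose that $L$ and all $L_i$ are bounded by a constant $M$. Suppose also
that, almost surely, finitely many updates occur in finite time, and the clocks
$\tau_i(t)$ are finite and tend to infinity. Then, for either scan, any initial
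distribution and any $T>0$,
\begin{equation}\label{bound}
\|\Law(\hat\vartheta(T))-\pi^{\otimes N}\|\le
N\delta(T)+\sum_{i=1}^N\int_0^T\delta(T-s)\,\E\hat\Delta_i(s)\,ds\,.
\end{equation}
\end{theorem}

{\bf Proof:} Fix a measurable $g$ with values in $[0,1]$. Let $\vartheta^T(t)$
have the components $\theta_i(\min(t,t_i(T)))$, and let
$s_i(t)=(T-\tau_i(t))_+$ be the time remaining on clock $i$. In the uniform
scan the $\Q_i$ commute, and we set
\[
H_t=\big(e^{s_1(t)\Q_1}\cdots e^{s_N(t)\Q_N}g\big)(\vartheta^T(t))\,.
\]
In the synchronous scan all $s_i$ agree, and we set
$H_t=(P_{s_1(t)}g)(\vartheta^T(t))$. In both cases
$H_0=P_Tg(\vartheta(0))$, and $H_t=g(\hat\vartheta(T))$ for large $t$.

Let $D_i(t,\theta')$ be the change of $H_t$ when the $i$th component is
replaced by $\theta'$. Then $|D_i|\le\delta(s_i)$. In the uniform scan this is
seen by applying the factor $e^{s_i\Q_i}$ last. Between jumps,
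\[
\frac{dH_t}{dt}=-\sum_{i:\,s_i>0}\lambda_iV_i
\int k_i(\vartheta,d\theta')L(\theta')D_i(t,\theta')\,.
\]
No two particles jump simultaneously. The jumps of $H$ are therefore
compensated by the same sum, with the opposite sign and with $L_i$ in place of
$L$. The time integrals of both expressions are bounded by $NMT$ in absolute
value. Hence
\[
\big|\E g(\hat\vartheta(T))-\E H_0\big|\le
\sum_i\E\int_0^{t_i(T)}\lambda_iV_i\,\Delta_i\,\delta(T-\tau_i(t))\,dt\,.
\]
The substitution $s=\tau_i(t)$ gives the sum in (\ref{bound}). Finally,
changing one coordinate at a time and using the invariance of
$\pi^{\otimes N}$ shows that $|H_0-\pi^{\otimes N}(g)|\le N\delta(T)$.
\hfill$\Box$

\medskip
{\bf Remark:} No regularity of the controls in time enters (\ref{bound}). If
$V_i=\int A_i\,dx$ and $L=f(y|\cdot)$, then $L_i$ is an average of the
likelihood over the acceptance region. For equicontinuous likelihoods,
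$\Delta_i$ is thus small as soon as this region is concentrated near $y$. The
bound covers adaptive distances, separate temperatures for separate statistics
\cite{albert25}, and distances that depend on the current parameter.

\subsection{The Metropolis scheme}\label{SectMetropolis}

We now use the rule (\ref{accept}), with predictable temperatures
$\epsilon_i(t)\in[0,\infty)$ and positive initial energies. Let $F_\theta$ be
the distribution function of the energy of a simulation at $\theta$. We make
two assumptions.
\begin{enumerate}
\item[(B1)] $L$ is bounded and, for some $\nu>0$,
$\omega(r):=\sup_\theta|r^{-\nu}F_\theta(r)-L(\theta)|\to0$ as $r\to0$.
\item[(B2)] There is a kernel $\underline k$ with
$k_i(\vartheta,\cdot)\ge\underline k(\theta_i,\cdot)$ for all $i$ and
$\vartheta$, such that
$\underline J(\theta,d\theta')=\underline k(\theta,d\theta')L(\theta')$
satisfies $\sum_{j=1}^m\underline J^j(\theta,\cdot)\ge c_0\pi$ for all
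$\theta$, with some $m\ge1$ and $c_0>0$.
\end{enumerate}
If the densities $f(\cdot|\theta)$ are uniformly bounded and equicontinuous at
$y$, then (B1) holds for the energies (\ref{energy}), with $\nu=n/\alpha$ and
$\nu=1$, respectively. If their second derivatives near $y$ are uniformly
bounded, the symmetry of the sets $\{\rho\le r\}$ gives
$\omega(r)=O(r^{2\nu/n})$.

Assumption (B2) holds with $m=1$ if $k_i$ dominates a multiple of a proper
prior. On any parameter space this can be arranged by drawing a fixed fraction
of the proposals from the prior. It is automatic for Gaussian steps on a
bounded set on which the prior is bounded above and below. Larger values of $m$
allow for short steps. In the synchronous scan, the covariance of the steps may
be $\beta$ times that of the {\em other} particles plus a fixed multiple of the
identity. One may also mix in differential evolution steps \cite{terbraak}, as
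their law is symmetric given the other particles.

As clock speed we take
\begin{equation}\label{V}
V_i=\min\{1,\ \E_\xi(u_i+\epsilon_i\xi)^\nu\}\,,
\end{equation}
which is $\min(1,u_i+\epsilon_i)$ for the rectified energy. The synchronous
version is summarized in Table~\ref{Alg}. Below, $c$ and $C$ denote positive
constants that may depend on the model and on $N$.

\begin{table}
\begin{framed}
{\bf Input:} A simulator, the ensemble size $N$, and a final intrinsic time $T$.

{\bf Initialization:} Draw $N$ particles $(\theta_i,u_i)$, choose initial
temperatures, and set $\tau=0$.

{\bf Iteration:}
\begin{enumerate}
\itemsep0em
\item Compute $V_i$ from (\ref{V}), and $S=\sum_i1/V_i$.
\item Add an exponential variable with mean $1/S$ to $\tau$. If $\tau>T$,
return $\theta_1,\dots,\theta_N$.
\item Select particle $i$ with probability $1/(SV_i)$.
\item Draw $\theta'$ from $k_i$. Unless it is discarded, simulate an output and
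apply (\ref{accept}).
\item Update the temperatures by any rule under which they tend to zero.
\end{enumerate}
\end{framed}
\caption{SABC with synchronous scan. Only steps 1 to 3 are new.}\label{Alg}
\end{table}

\begin{theorem}\label{ThmMain}
Assume {\rm(B1)} and {\rm(B2)}, and use either scan with any $N\ge1$.
\begin{enumerate}
\item[(a)] If $\epsilon_i(t)\to0$ almost surely for every $i$, then
\[
\|\Law(\hat\vartheta(T))-\pi^{\otimes N}\|\longrightarrow0
\qquad(T\to\infty)\,.
\]
\item[(b)] Let $\omega(r)=O(r^{2\nu/n})$ and
$\epsilon_i=\exp(-\kappa\tau_i/\nu)$, with $\kappa>0$ small enough. Then this
distance is at most $Ce^{-2\kappa T/n}$, and each particle uses at most
$Ce^{\kappa T}$ simulations on average up to intrinsic time $T$. Accuracy
$\eta$ is thus reached with $O(\eta^{-n/2})$ simulations.
\end{enumerate}
\end{theorem}

{\bf Proof:} By (B1) there is $M\ge1$ with $L\le M$ and
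$F_\theta(r)\le Mr^\nu$ for all $\theta$ and $r$. In particular, energies stay
positive. We have $L_i(t,\theta')=\E_\xi F_{\theta'}(R)/V_i\le M$ and
\begin{equation}\label{Vsize}
c\min(1,u_i+\epsilon_i)^\nu\le V_i\le C\min(1,u_i+\epsilon_i)^\nu\,.
\end{equation}

{\em The clocks.} The expected number of acceptances of particle $i$ before
intrinsic time $\tau$ is at most $M\tau$. As long as $\tau_i$ stays bounded,
$u_i$ therefore takes only finitely many values, and
$V_i\ge\min(1,u_i^\nu)$ is bounded away from zero. In the uniform scan this
excludes $\tau_i(\infty)<\infty$. In the synchronous scan it shows that the
rates $1/V_i$ are bounded on bounded intervals, which excludes explosion. Thus
Theorem~\ref{ThmGeneral} applies.

{\em Mixing.} Let $\underline J_i$ denote $\underline J$ acting on the $i$th
coordinate. As positive kernels, $\Q+NM\,I\ge\sum_i\underline J_i$.
Exponentiating and using (B2), we find
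$P_1(\vartheta,\cdot)\ge(e^{-M}c_0/m!)^N\pi^{\otimes N}$. Hence
$\delta(s)\le Ce^{-cs}$. Comparing total masses in (B2) also gives
\begin{equation}\label{a0}
\int k_i(\vartheta,d\theta')L(\theta')\ge a_0:=c_0/(mM^{m-1})\,.
\end{equation}

{\em The defect.} If $\E_\xi R^\nu\le1$, then
$|L_i-L|\le\E_\xi[\omega(R)R^\nu]/\E_\xi R^\nu$. Otherwise
$u_i+\epsilon_i\ge c$, and we use $|L_i-L|\le M$. Since $\omega\le M$ and
$R\le(u_i+\epsilon_i)(1+\xi)$, dominated convergence and (\ref{Vsize}) give
\begin{equation}\label{defect}
\Delta_i\le\Omega(u_i+\epsilon_i)\,,
\end{equation}
for a bounded function $\Omega$ with $\Omega(0+)=0$. If $\omega(r)=O(r^p)$, we
can take $\Omega(r)=C\min(1,r)^p$.

{\em The energy.} Fix $p>0$ and let $\phi(u)=\min(1,u)^p$. We claim that the
drift of $\phi(u_i)$, per unit of intrinsic time, is at most
\begin{equation}\label{drift}
-c_p\,\phi(u_i)+C_p\,\phi(\epsilon_i)\,,
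\end{equation}
with positive constants that do not depend on the control. We drop the index
$i$ and put $\bar F(r)=\int k_i(\vartheta,d\theta')F_{\theta'}(r)$. By (B1) and
(\ref{a0}), $\bar F(r)\ge a_0r^\nu/2$ for small $r$. By monotonicity,
\begin{equation}\label{Flower}
\bar F(r)\ge cr^\nu\qquad(0<r\le1)\,.
\end{equation}
Uphill moves contribute at most
$V^{-1}\E_\xi[(\phi(R)-\phi(u))\bar F(R)]$ to the drift. By (\ref{Vsize}),
$\bar F(R)\le\min(1,MR^\nu)\le CV(1+\xi)^\nu$. For every $\eta>0$,
\[
\phi(R)-\phi(u)\le\eta\,\phi(u)+C_\eta\,\phi(\epsilon)(1+\xi)^p\,.
\]
So uphill moves contribute at most $C\eta\,\phi(u)+C'_\eta\,\phi(\epsilon)$,
with $C$ independent of $\eta$.

If $u\ge\epsilon$, consider the proposals with $u'\le\min(1,u)/2$. They are
always accepted, and they lower $\phi$ by at least $(1-2^{-p})\phi(u)$. By
(\ref{Vsize}) and (\ref{Flower}), their intrinsic rate is bounded below. Thus
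downhill moves contribute at most $-c\phi(u)$. If $u<\epsilon$, they contribute
at most $0\le-c\phi(u)+c\phi(\epsilon)$. Choosing $\eta$ small proves
(\ref{drift}).

Dynkin's formula for $e^{c_p\tau_i}\phi(u_i)$, stopped at $t_i(\tau)$, now
yields
\begin{equation}\label{gronwall}
\E\phi(\hat u_i(\tau))\le e^{-c_p\tau}
+C_p\int_0^\tau e^{-c_p(\tau-s)}\,\E\phi(\hat\epsilon_i(s))\,ds\,.
\end{equation}

{\em Conclusion.} In case (a), $t_i(\tau)\ge\tau$ implies
$\hat\epsilon_i(\tau)\to0$ almost surely. By (\ref{gronwall}),
$\hat u_i(\tau)\to0$ in probability, and by (\ref{defect}),
$\E\hat\Delta_i(\tau)\to0$. As $\delta$ decays exponentially, the right-hand
side of (\ref{bound}) tends to zero.

In case (b), take $p=2\nu/n$, and let $2\kappa/n$ be smaller than both $c_p$
and the decay rate of $\delta$. Then (\ref{defect}) and (\ref{gronwall}) give
$\E\hat\Delta_i(\tau)\le Ce^{-2\kappa\tau/n}$, and (\ref{bound}) gives the
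error estimate. The expected number of updates is
$\E\int_0^Td\tau/\hat V_i(\tau)$, and $\hat V_i(\tau)\ge ce^{-\kappa\tau}$ by
(\ref{Vsize}).
\hfill$\Box$

\medskip
{\bf Remark:} The order in (b) is that of rejection ABC, where a tolerance $h$
has a bias of order $h^2$ and a cost of order $h^{-n}$ \cite{barber}. Letting
the chain mix while it is cooled costs no additional logarithm. Note also the
role of the current energy in (\ref{accept}). If the threshold depends on time
only, as in \cite{marjoram} with a decreasing tolerance, the clock is
deterministic, but it can stop at a finite value. The Metropolis clock cannot.

\subsection{The adaptive scheme}\label{SectAdaptive}

In this subsection $\nu=1$ and all energies lie in $(0,1]$, as is the case for
the rectified energy. Let $U$ be the mean energy of the ensemble. The minimal
entropy production schedule of \cite{aks} takes for $\epsilon$ the root in
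$(0,U)$ of
\begin{equation}\label{quartic}
(U^2-\epsilon^2)^2=2v\,\epsilon^3\,,
\end{equation}
with a tuning constant $v>0$. We suppose that the root is recomputed after each
acceptance. It satisfies $\epsilon\le(2v)^{-1/3}U^{4/3}$.

\subsubsection{Convergence in intrinsic time}

\begin{theorem}\label{ThmAdaptive}
Assume {\rm(B1)} and {\rm(B2)}, and let $\epsilon_i\le C_0U^{4/3}$ at all
times. Then, in either scan, $t\,\epsilon_i(t)\to0$ almost surely. In
particular, Theorem~\ref{ThmMain}(a) applies to the schedule (\ref{quartic}),
for every $v$ and every $N$.
\end{theorem}

{\bf Proof:} Use (\ref{drift}) with $p=1$. In the uniform scan,
$u_i\le V_i\le u_i+\epsilon_i$, so the drift of $u_i$ in the time $t$ is at
most
\begin{equation}\label{realdrift}
-cu_i^2+C\epsilon_i(u_i+\epsilon_i)\,.
\end{equation}
The drift of $U$ is then at most $-cU^2+CU^{7/3}$. In the synchronous scan it
is at most $-cU+CU^{4/3}$. In both cases there are $\eta\in(0,1)$ and $c'>0$
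such that the drift is at most $-c'U^2$ whenever $U\le\eta$.

Let $\sigma$ be a stopping time with $U(\sigma)\le\eta/2$. By optional
stopping, the conditional probability that $U$ later exceeds $\eta$ is at most
$1/2$. Let $X_t=U(\sigma+t)$ until this happens, and $X_t=0$ afterwards. Then
$X$ is a non-negative supermartingale with
$\frac d{dt}\E X_t\le-c'(\E X_t)^2$, so that $\E X_t\le1/(c't)$. By the maximal
inequality,
\[
\Prob\Big(\sup_{t\ge2^j}X_t>2^{-7j/8}\Big)\le C\,2^{-j/8}\,,
\]
and hence $X_t=O(t^{-7/8})$ almost surely.

Each particle accepts proposals at a rate of at most $M$. By (\ref{Flower}) and
$\lambda_i\ge1$, a particle with $u_i>\eta/2$ jumps to an energy of at most
$\eta/2$ at a rate bounded below. From any state, the set $\{U\le\eta/2\}$ is
therefore reached within unit time with a probability bounded below. Almost
surely, after one of the successive visits to this set, $U$ never again exceeds
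$\eta$. Thus $U(t)=O(t^{-7/8})$ and $\epsilon_i(t)=O(t^{-7/6})$.
\hfill$\Box$

\subsubsection{The case of a common stopping time}

Suppose now that the uniform scan has been run up to a time $t$, and that only
the final ensemble has been kept. The bias can still be removed. We need a
density version of (B1), which holds for the rectified energy under the
conditions given after (B2).
\begin{enumerate}
\item[(B3)] On some interval $(0,u_0)$, $F_\theta$ has a density
$\ell(\theta,u)$, and
$\omega_1(r):=\sup_{\theta,\,u\le r}|\ell(\theta,u)-L(\theta)|\to0$ as $r\to0$.
\end{enumerate}
Let $J(\theta,d\theta')=k(\theta,d\theta')L(\theta')$, and let
$a(\theta)=\int J(\theta,d\theta')\in[a_0,M]$ be the jump rate of one ideal
particle. Its generator is $J-a$.

\begin{theorem}\label{ThmWeights}
Assume {\rm(B1)--(B3)}, use the uniform scan, and let
$t\,\epsilon_i(t)\to0$ almost surely for every $i$. There is a law $\mu$ of a
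pair $(\theta,W)$, with $W>0$, that has the following properties.
\begin{enumerate}
\item[(a)] The law of $(\theta_i(t),t\,u_i(t))_{i\le N}$ converges to
$\mu^{\otimes N}$ in total variation.
\item[(b)] For all bounded $g$,
\[
\frac{\E[Wg(\theta)]}{\E W}=\pi(g)\,,\qquad \E W=\frac1{\pi(a)}\,,\qquad
\frac{(\E W)^2}{\E W^2}\ge\frac1{2\,\pi(a)\,\pi(1/a)}\,.
\]
\item[(c)] The unweighted law of $\theta$ differs from $\pi$, unless $a$ is
constant $\pi$-almost everywhere.
\end{enumerate}
\end{theorem}

Consequently, as $t\to\infty$, the average of $g(\theta_i)$ with weights
$u_i+\epsilon_i$ converges in law to a self-normalized importance sampling
estimator of $\pi(g)$ with $N$ independent points. The last ratio in (b) is its
relative effective sample size.

\medskip
{\bf Proof:} {\em The limit process.} Let $Z$ be the process that jumps from
$(\theta,u)$ at the rate $J(\theta,d\theta')\,du'$, for $0<u'<u$. In the time
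$s=\log t$, the pair $(\theta,w)=(\theta,tu)$ is a homogeneous Markov process
with generator
\[
\G g(\theta,w)=w\,\partial_wg+\int J(\theta,d\theta')\int_0^w
\big(g(\theta',w')-g(\theta,w)\big)\,dw'\,.
\]
For $\Phi=w^4+w^{-1/2}$ we find
\[
\G\Phi=4w^4-\tfrac45aw^5-\tfrac12w^{-1/2}+aw^{1/2}\le-\tfrac12\Phi+C\,.
\]
Start $Z$ at $t=1$ with $1/K\le u\le K$. Its jump rate never exceeds $MK$. For
$j=1,\dots,m$, consider the paths with exactly $j$ jumps before $t=e$, of which
only the last goes below $1/(2K)$. By (B2), these paths show that the law at
$t=e$ dominates $c_K\,\pi(d\theta')\,du'$ on $\{u'<1/(2K)\}$, for some $c_K>0$.

We apply Harris' theorem \cite{hairer} to the transition kernel over one unit
of $s$. It states that a kernel with $P\Phi\le q\Phi+C$, $q<1$, which dominates
a fixed non-zero measure on each sublevel set of $\Phi$, has a unique invariant
law $\mu$. Moreover $\mu(\Phi)<\infty$, and convergence to $\mu$ in total
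variation is uniform on sublevel sets. By uniqueness, $\mu$ is invariant for
all times $s$.

{\em Tightness.} The expected number of simulations of particle $i$ before time
$t$ with energy at most $r/t$ is at most $Mr$. Hence
$\limsup_t\Prob(tu_i(t)\le r)\le Mr$. For an upper bound, let $\zeta$ be the
first time after $t_0$ with $t\epsilon_i(t)>1$, and let
$\chi(t)=t\,\E[u_i(t);\zeta>t]$. By (\ref{realdrift}) and Jensen's inequality,
\[
t\chi'\le\chi-c\chi^2+C(\chi+1)\qquad(t\ge t_0)\,,
\]
in the integrated sense. So $\limsup\chi$ is bounded independently of $t_0$.
Since $\Prob(\zeta<\infty)\to0$ as $t_0\to\infty$, the variables $tu_i(t)$ are
asymptotically tight in $(0,\infty)$.

{\em Proof of (a).} We use a standard coupling. Two jump processes with the
same starting point make their jumps together at the minimum of their rates.
They then separate at a rate $\varrho$ equal to the total mass of the absolute
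difference of their jump kernels. Stopping when $\int\varrho$ reaches $\eta$
shows that
\begin{equation}\label{coupling}
\Prob(\text{separation})\le\eta+\Prob\Big(\int\varrho>\eta\Big)
\qquad(\eta>0)\,.
\end{equation}
Fix an integer $S$. On $[t,e^St]$, couple each particle in this way with a copy
of $Z$. Given the past at time $t$, the copies have the joint intensities of
independent processes, and so they are independent. While a particle agrees
with its copy, its energy is at most $u_i(t)$. Suppose that $u_i(t)$ lies below
a small fixed constant. Then the downhill rates differ by at most
$u_i(t)\,\omega_1(u_i(t))$. The uphill rate is at most $C\epsilon_i$, because
$\ell$ is bounded near zero and $R$ exceeds the current energy by $\epsilon_i$
on average. Therefore
\[
\int\varrho\le e^S\,t\,u_i(t)\,\omega_1(u_i(t))
+CS\sup_{t'\ge t}t'\epsilon_i(t')\,,
\]
which tends to zero in probability by tightness. Letting first $t$ and then $S$
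tend to infinity, and using tightness and Harris' theorem, we obtain (a).

{\em Proof of (b).} Since $\mu(\Phi)<\infty$, we have $\mu(\G\psi)=0$ for each
of the test functions $\psi$ below. Taking $\psi=g(\theta)$ gives
\begin{equation}\label{invariance}
\E[W\,(J-a)g(\theta)]=0\,.
\end{equation}
The finite measure $\E[W;\theta\in\cdot\,]$ is thus invariant for the ideal
process, and so it equals $(\E W)\,\pi$. Taking $\psi=\log w$ gives
$\E[Wa(\theta)]=1$, that is, $\E W=1/\pi(a)$.

Let $\bar J=a^{-1}J$ and $b=1/a$. The Markov kernel $\bar J$ is self-adjoint on
$L^2(a\pi)$. Taking $\psi=g(\theta)w$ gives
$\E[Wg]=\E[W^2a\,(g-\frac12\bar Jg)]$. With $g=(I-\frac12\bar J)^{-1}b$ we get
$\E W^2=\pi(g)/\pi(a)$. Finally,
$\pi(g)=\langle b,g\rangle_{a\pi}\le2\|b\|_{a\pi}^2=2\pi(1/a)$.

{\em Proof of (c).} By (b), the law of $\theta$ is absolutely continuous with
respect to $\pi$. For $z>0$, let $Y(z,\cdot)$ be the $\pi$-density of
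$\E[1-e^{-zW};\theta\in\cdot\,]$. For $\psi=g(\theta)(1-e^{-zw})$ we have
\[
\G\psi=w\,(J-a)g+(z+a)\,g\,we^{-zw}-z^{-1}(1-e^{-zw})\,Jg\,.
\]
By (\ref{invariance}) and reversibility, with a prime for $\partial_z$,
\begin{equation}\label{ODE}
z(1+bz)\,Y'=\bar JY\,.
\end{equation}
Suppose that $\theta$ has the law $\pi$. Let $\langle\cdot\rangle$ denote the
mean under $a\pi/\pi(a)$, let $\bar b=\langle b\rangle=1/\pi(a)$, and put
$h=(\bar b+1/z)Y$. Then $Y=\E[1-e^{-zW}|\theta]$, so $h\to\bar b$ boundedly as
$z\to\infty$. As $z\to0$, we have $h=\bar b+O(z)$ in $L^2$, because
$\E[W|\theta]=\bar b$ and $\E W^4<\infty$. Equation (\ref{ODE}) becomes
\begin{equation}\label{hODE}
(1+bz)\,h'+\frac{b-\bar b}{1+\bar bz}\,h+\frac1z(I-\bar J)h=0\,.
\end{equation}
Define $\mathcal E(h)=\langle h\,(I-\bar J)h\rangle\ge0$ and
\[
\Psi(z)=\langle(b-\bar b)h^2\rangle+(\bar b+1/z)\,\mathcal E(h)\,.
\]
Multiplying (\ref{hODE}) by $2(1+\bar bz)h'$ and averaging, we obtain
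\[
\Psi'=-2\langle(1+bz)(1+\bar bz)\,h'^2\rangle-\mathcal E(h)/z^2\le0\,.
\]
But $\Psi$ tends to zero at both ends of $(0,\infty)$. Hence $h'=0$ and
$h=\bar b$, and (\ref{hODE}) gives $b=\bar b$.
\hfill$\Box$

\medskip
{\bf Remark:} The exception in (c) never occurs for Gaussian steps and a
uniform prior on a bounded set. In that case $a$ extends to a positive real
analytic function that vanishes at infinity, so its level sets are null. Note
also that the correct weights favour the particles {\em farthest} from the
data. The exponential weights proposed in \cite{aks} favour the closest ones.
They address the positive tolerance, which is a different source of bias.

\subsection{The case of an unbounded parameter space}\label{SectUnbounded}

With purely local jumps on an unbounded space, (B2) fails, and ABC chains are
typically not geometrically ergodic \cite{lee}. At zero temperature no rate of
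mixing is needed. Consider a single particle in the uniform scan, which accepts
an output if and only if it is closer to $y$, in the Euclidean distance, than
the current one. Let $V$ be the volume of this acceptance ball, and let
$L=f(y|\cdot)$. The prior may be improper, provided that $\pi$ is proper. We
assume the following, for $\theta\in\mathbb R^d$.
\begin{enumerate}
\item[(C1)] The steps of $k$ have bounded length, $k(\theta,\cdot)\ne0$ for all
$\theta$, and the ideal process converges to $\pi$ in total variation from
every starting point.
\item[(C2)] $L\le M$, $f(x|\theta)>0$, and on each ball $B$ around $y$ the
function $\log f(\cdot|\theta)$ has a Lipschitz constant of at most
$C_B(1+|\theta|)$.
\end{enumerate}

\begin{theorem}\label{ThmGreedy}
Assume {\rm(C1)} and {\rm(C2)}, and start from any $(\theta,x)$ with $x\ne y$.
As $T\to\infty$, the law of the whole path $(\hat\theta(T+s))_{s\ge0}$
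converges in total variation to the law of the stationary ideal process.
\end{theorem}

{\bf Proof:} Every state has a positive acceptance probability, so there are
infinitely many acceptances. Let $r_j$ be the distance to $y$ after $j$ of
them. Since the steps are bounded, there is a constant $C$ such that
$\Lambda_j=C(j+1)$ bounds the Lipschitz constant in (C2), on the initial ball,
for every parameter that can be proposed next.

Put $s_j=\frac14\min(r_j,1/\Lambda_j)$. Given the next accepted parameter
$\theta'$, the accepted output has a density proportional to $f(\cdot|\theta')$
on the ball of radius $r_j$. Move the shell $r_j-s_j<|x-y|\le r_j$ radially
inwards by $s_j$. This multiplies the density by at least $e^{-1/4}$ and the
volume element by at least $(2/3)^{n-1}$. Hence, conditionally on the past,
\begin{equation}\label{shrink}
\Prob(r_{j+1}\le r_j-s_j)\ge q\,,
\end{equation}
with $q>0$ depending on $n$ only. It follows that $\sum_j\E s_j\le r_0/q$. The
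sequence $s_j$ is non-increasing and almost surely summable, so $js_j\to0$.
Therefore $s_j=r_j/4$ for all large $j$. By the strong law for bounded
martingale differences, the events in (\ref{shrink}) occur with a lower
frequency of at least $q$. Thus $r_j$ decays geometrically, almost surely.

After $j$ acceptances, the ratio $L_1/L$ lies between $e^{-\Lambda_jr_j}$ and
$e^{\Lambda_jr_j}$ at every possible proposal. The intrinsic jump rate $a_j$
and the defect therefore satisfy
\[
a_j\le Me^{\Lambda_jr_j}\,,\qquad \Delta_1\le(e^{\Lambda_jr_j}-1)\,a_j\,.
\]
The intrinsic holding times are $E_j/a_j$, with independent standard
exponential variables $E_j$. By the first inequality, the clock tends to
infinity. By the second, and since $E_j=O(\log j)$,
\[
\int_0^\infty\hat\Delta_1(s)\,ds\le\sum_j(e^{\Lambda_jr_j}-1)E_j<\infty
\qquad\text{almost surely}\,.
\]
From intrinsic time $\sigma$ onwards, couple $\hat\theta$ with an ideal process
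started at $\hat\theta(\sigma)$. They separate at the rate $\hat\Delta_1$. By
(\ref{coupling}), the probability that they ever separate tends to zero as
$\sigma\to\infty$. For fixed $\sigma$, (C1) and the Markov property show that
the path of the ideal process after time $T$ converges in total variation to
the stationary path.
\hfill$\Box$

\section{Toy examples}\label{SectToys}

\subsection{Example 1}

Consider two hypotheses $\theta\in\{1,2\}$ with equal prior probabilities, and
let each update propose the other hypothesis. Assume that both simulators have
positive continuous densities at $y$, and use the rectified energy. Then (B1)
and (B3) hold, and (B2) holds with $m=2$. Let $r=L(1)/L(2)\ne1$ be the Bayes
factor, so that $\pi(2)=1/(1+r)$. Here $b_1=1/L(2)$ and $b_2=1/L(1)$, and
(\ref{ODE}) reads
\[
z(1+b_1z)Y_1'=Y_2\,,\qquad z(1+b_2z)Y_2'=Y_1\,.
\]
The function $S=(1+b_1z)Y_1+(1+b_2z)Y_2$ satisfies $zS'=S$. Since
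$Y_i'(0)=1/\pi(a)=(b_1+b_2)/2$, we get $S=(b_1+b_2)z$. Eliminating $Y_1$ and
integrating, we find
\[
\mu(\theta=2)=\pi(2)\,Y_2(\infty)
=\int_0^\infty\frac{b_1b_2\,z\,dz}{(1+b_1z)^2(1+b_2z)}
=\frac{r\log r-r+1}{(r-1)^2}\,.
\]
Under the schedule (\ref{quartic}), a posterior probability of $0.1$ is thus
reported as $0.184$, and one of $0.01$ as $0.037$. These limits do not depend
on $v$ or $N$, so no tuning improves them. Reading the particles on their own
clocks gives the correct values. So do the weights of
Theorem~\ref{ThmWeights}. Since $\pi(a)\pi(1/a)=2(1+r^2)/(1+r)^2\le2$, they
retain at least a quarter of the effective sample size, for every $r$.

\subsection{Example 2}

The second example of \cite{aks} has a standard normal prior,
$x\sim\mathcal N(\theta,1)$ and $y=3$. It is chosen for its conflict between
prior and data, and it is treated there with a second temperature for the
prior. Take uniform steps on a bounded symmetric interval, followed by the
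prior test, and work at zero temperature. The clock speed is $2|x-y|$.

Assumption (C2) holds because $\partial_x\log f(x|\theta)=\theta-x$. The kernel
$P_1$ is $\pi$-irreducible and aperiodic, with invariant law $\pi$. It
therefore converges from $\pi$-almost every point \cite[Theorem~4]{roberts}.
It converges from every point, because the first jump occurs in finite time and
has an absolutely continuous law. By Theorem~\ref{ThmGreedy}, the parameter
converges in intrinsic time to the exact posterior $\mathcal N(3/2,1/2)$,
although no output farther from the data than the current one is ever accepted.

\section{Conclusions}\label{SectConclusions}

We have shown that the cooling schedule has no influence on the limit of SABC,
provided that time is measured by the volume of the acceptance region. The
schedule determines the cost and the rate of convergence, and it can be chosen
with only these in mind. There are three ways to use this. One can record each
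particle when its own clock reaches a prescribed value. One can select
particles with probabilities proportional to $1/V_i$, which also permits jump
distributions built from the rest of the ensemble. Or, for fast schedules, one
can weight the output of an existing run by $V_i$.

The results have limitations. The final intrinsic time must be fixed in
advance, so the number of simulations is random. We control its mean only for
the schedule of Theorem~\ref{ThmMain}(b), whose admissible values of $\kappa$
depend on the model. For non-uniform priors we need the prior test to be
separate from the energy test, and we have not analysed the two-temperature
algorithm of \cite{aks}. For purely local jumps on unbounded spaces we have
treated zero temperature only. Finally, the time change does not affect the
cost of a small tolerance in high output dimensions, so informative summary
statistics remain necessary.

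\begin{thebibliography}{99}
\itemsep0em
\bibitem{albert15} C.~Albert. A simulated annealing approach to Bayesian
inference. arXiv:1509.05315, 2015.
\bibitem{aks} C.~Albert, H.~R. K\"unsch and A.~Scheidegger. A simulated
annealing approach to approximate Bayes computations. {\em Stat. Comput.},
25:1217--1232, 2015. arXiv:1208.2157.
\bibitem{albert25} C.~Albert, S.~Ulzega, S.~Dirmeier, A.~Scheidegger, A.~Bassi
and A.~Mira. A thermodynamic approach to approximate Bayesian computation with
multiple summary statistics. arXiv:2505.23261, 2025.
\bibitem{barber} S.~Barber, J.~Voss and M.~Webster. The rate of convergence for
approximate Bayesian computation. {\em Electron. J. Stat.}, 9:80--105, 2015.
\bibitem{beaumont} M.~A. Beaumont, J.-M. Cornuet, J.-M. Marin and C.~P. Robert.
Adaptive approximate Bayesian computation. {\em Biometrika}, 96:983--990, 2009.
\bibitem{bertazzi} A.~Bertazzi and G.~Vasdekis. Sampling with time-changed
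Markov processes. arXiv:2501.15155, 2025.
\bibitem{christen} J.~A. Christen and C.~Fox. Markov chain Monte Carlo using an
approximation. {\em J. Comput. Graph. Stat.}, 14:795--810, 2005.
\bibitem{delmoral} P.~Del Moral, A.~Doucet and A.~Jasra. An adaptive sequential
Monte Carlo method for approximate Bayesian computation. {\em Stat. Comput.},
22:1009--1020, 2012.
\bibitem{douc} R.~Douc and C.~P. Robert. A vanilla Rao--Blackwellization of
Metropolis--Hastings algorithms. {\em Ann. Statist.}, 39:261--277, 2011.
\bibitem{ethier} S.~N. Ethier and T.~G. Kurtz. {\em Markov Processes:
Characterization and Convergence}. Wiley, 1986.
\bibitem{hairer} M.~Hairer and J.~C. Mattingly. Yet another look at Harris'
ergodic theorem for Markov chains. In {\em Seminar on Stochastic Analysis,
Random Fields and Applications VI}, pages 109--117. Birkh\"auser, 2011.
\bibitem{lee} A.~Lee and K.~{\L}atuszy\'nski. Variance bounding and geometric
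ergodicity of Markov chain Monte Carlo kernels for approximate Bayesian
computation. {\em Biometrika}, 101:655--671, 2014.
\bibitem{marjoram} P.~Marjoram, J.~Molitor, V.~Plagnol and S.~Tavar\'e. Markov
chain Monte Carlo without likelihoods. {\em Proc. Natl. Acad. Sci. USA},
100:15324--15328, 2003.
\bibitem{mitrophanov} A.~Yu. Mitrophanov. Stability and exponential convergence
of continuous-time Markov chains. {\em J. Appl. Probab.}, 40:970--979, 2003.
\bibitem{prangle} D.~Prangle. Adapting the ABC distance function.
{\em Bayesian Anal.}, 12:289--309, 2017.
\bibitem{roberts} G.~O. Roberts and J.~S. Rosenthal. General state space Markov
chains and MCMC algorithms. {\em Probab. Surv.}, 1:20--71, 2004.
\bibitem{tavare} S.~Tavar\'e, D.~J. Balding, R.~C. Griffiths and P.~Donnelly.
Inferring coalescence times from DNA sequence data. {\em Genetics},
145:505--518, 1997.
\bibitem{terbraak} C.~J.~F. ter Braak. A Markov chain Monte Carlo version of
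the genetic algorithm Differential Evolution: easy Bayesian computing for real
parameter spaces. {\em Stat. Comput.}, 16:239--249, 2006.
\bibitem{vihola} M.~Vihola and J.~Franks. On the use of approximate Bayesian
computation Markov chain Monte Carlo with inflated tolerance and
post-correction. {\em Biometrika}, 107:381--395, 2020.
\end{thebibliography}

\end{document}
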